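\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{contribution}{Contribution}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bbQ{\mathbb{Q}}
\def\bbR{\mathbb{R}}
\def\bbP{\mathbb{P}}
\def\bbI{\mathbb{I}}
\def\E{\mathbb{E}}
\def\d{\,{\rm d}}
\def\eps{\varepsilon}

\title{Consistency of Classical Scaling:\\ A Proof by Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias-Castro and Qiao showed that classical scaling, applied to an iid sample from a compact metric space, is consistent for the minimizers of the expected strain. We give a short proof based on the law of large numbers, the Arzel\`a--Ascoli theorem, and the diagonalization of symmetric matrices. It uses no operator theory, no eigenvector perturbation bound, and no optimal transport. It also removes their condition on the sampling distribution and gives uniform convergence in place of mean-square convergence.
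\end{abstract}

\section{Introduction}

{\em Classical scaling (CS)} \cite{torgerson, gower66} represents $n$ objects as points in $\bbR^d$ by diagonalizing their doubly centered matrix of squared distances. When the objects are sampled from a population, one wants the output to approach an optimal embedding of that population as $n$ grows. Arias-Castro and Qiao \cite[Prop 2.8]{AQ} establish this for compact sets of densities under an arbitrary metric. Their paper states its general results as propositions. We take this one, their consistency theorem for CS under a general metric, as the main result.

\subsection{The perturbation approach}

The proofs we know of regard the matrix as a perturbation of an integral operator. Kroshnin, Stepanov and Trevisan \cite[Th 5.4]{KST} place the two on one Hilbert space by optimal couplings. They then apply perturbation theorems for eigenvalues and spectral projectors, and obtain mean-square convergence under an eigengap condition. Related results appear in \cite{ABK, KG, LM}.

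The proof in \cite{AQ} builds on \cite{KST}. It identifies a population optimum through the spectral theorem and a trace inequality from \cite{LM}. It turns the matrix into an operator by means of an optimal transport map, whose existence is the reason for a condition on the sampling distribution. It concludes with the Davis--Kahan and Weyl inequalities and a bound on the operator error in terms of the Wasserstein distance $W_4$.

For the related problem of spectral clustering, von Luxburg, Belkin and Bousquet \cite{LBB} obtain uniform convergence of eigenvectors at isolated eigenvalues. They rely on the perturbation theory of collectively compact operators.

\subsection{The compactness approach}

CS minimizes an empirical criterion, the strain. We can therefore extract a convergent subsequence of embeddings and pass to the limit in the inequality that expresses their optimality. Repeated eigenvalues play no role in such an argument. The only threat to compactness is a coordinate whose normalized eigenvalue tends to zero, and the optimality of the limit forces such a coordinate to be identically zero.

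\begin{contribution}
We prove the consistency theorem of \cite{AQ} in this way, with fewer assumptions and a stronger conclusion.
\end{contribution}

The ingredients have precedents. The subsequence argument is the usual one for minimum contrast estimators. Obtaining eigenfunctions of a continuous kernel from an equicontinuous family is classical \cite[Ch III]{CH}, and the Lipschitz bound that we use is the empirical version of \cite[Lem 3.1]{KST}.

The closest work in method is that of Trosset and Priebe \cite{TP}. They study accumulation points of minimizers of the raw stress, impose Lipschitz constraints in order to apply the Arzel\`a--Ascoli theorem, and suggest that CS should admit similar results. The fact behind our last step, that the sample matrix has no more positive eigenvalues than the population operator, is in Kroshnin, Ma and Stepanov \cite[Prop 4.15]{KMS}. We derive what we need of it from optimality. None of the results of these papers is assumed.

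\subsection{Content}

Section~\ref{sec:general} states the theorem, along with a secondary result on Isomap. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses the limits of the method. The proofs are in Section~\ref{sec:proofs}.

\section{General results}
\label{sec:general}

\subsection{Setting}

Let $(\bbQ,\delta)$ be a compact metric space, for instance a set of densities. Let $Q, Q', Q_1, Q_2, \dots$ be iid from a Borel probability measure $\mu$ on $\bbQ$, and let $\mu_n$ be the empirical measure of $Q_1, \dots, Q_n$. The embedding dimension $d$ is fixed and $n \ge d$. Define
\begin{equation}
\label{b}
b(q,q') := -\tfrac12 \Big(\delta(q,q')^2 - m(q) - m(q') + \int m \d\mu\Big),
\qquad m(q) := \int \delta(q,\cdot)^2 \d\mu,
\end{equation}
and define $b_n$ and $m_n$ in the same way from $\mu_n$. The {\em expected strain} of a Borel map $\psi : \bbQ \to \bbR^d$ is
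\[
S(\psi) := \E\big[\big(\langle \psi(Q), \psi(Q')\rangle - b(Q,Q')\big)^2\big] \in [0,\infty].
\]
Let $\Pi$ be the set of minimizers of $S$, and $\Pi_c$ the set of those that are continuous. Their existence is part of what we prove.

\subsection{Classical scaling}

The doubly centered matrix is $B_n := (b_n(Q_i,Q_j))_{i,j \le n}$. Let $\nu_1 \ge \dots \ge \nu_n$ be its eigenvalues and $u_1, \dots, u_n$ any corresponding orthonormal eigenvectors, with $u_k = (u_{1,k}, \dots, u_{n,k})$. Their dependence on $n$ is left implicit. With $a^+ := \max(a,0)$, CS sends $Q_i$ to
\[
p_i := \Big(\sqrt{\nu_1^+}\, u_{i,1}, \dots, \sqrt{\nu_d^+}\, u_{i,d}\Big).
\]
Its optimality is a textbook fact \cite{mardia}, whose short proof we include for completeness.

\begin{lemma}
\label{lem:strain}
The points $p_1, \dots, p_n$ minimize $\sum_{i,j} (\langle y_i, y_j\rangle - b_n(Q_i,Q_j))^2$ over $y_1, \dots, y_n \in \bbR^d$.
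\end{lemma}

We extend the embedding to all of $\bbQ$ by the usual Gower--Nystr\"om formula \cite{gower68, bengio}. Let $\pi_n := (f_{n,1}, \dots, f_{n,d})$, where
\begin{equation}
\label{gower}
f_{n,k}(q) := \frac1{\sqrt{\nu_k}} \sum_{j=1}^n b_n(q,Q_j)\, u_{j,k} \quad \text{if } \nu_k > 0,
\qquad f_{n,k} := 0 \quad \text{otherwise}.
\end{equation}
Since $B_n u_k = \nu_k u_k$, we have $\pi_n(Q_i) = p_i$ for all $i \le n$.

\begin{theorem}
\label{thm:main}
With probability one, however the eigenvectors are chosen, every subsequence of $(\pi_n)$ has a further subsequence that converges uniformly on $\bbQ$ to an element of $\Pi_c$. In particular,
\begin{equation}
\label{uniform}
\inf_{\pi \in \Pi_c}\ \sup_{q \in \bbQ} \|\pi_n(q) - \pi(q)\| \to 0, \quad \text{as } n \to \infty.
\end{equation}
\end{theorem}

For comparison, \cite[Prop 2.8]{AQ} assumes in addition that
\begin{equation}
\label{condition}
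\bbP\big(\delta(q_1,Q)^4 - \delta(q_2,Q)^4 = s\big) = 0 \quad \text{whenever } q_1 \ne q_2 \text{ and } s \in \bbR.
\end{equation}
It concludes that some extension $\pi_n$ of the CS embedding satisfies, almost surely,
\begin{equation}
\label{AQ}
\E_Q\Big[\min_{\pi \in \Pi} \|\pi_n(Q) - \pi(Q)\|^2\Big] \to 0.
\end{equation}
This follows from Theorem~\ref{thm:main}, because the left side of \eqref{AQ} is at most the square of the left side of \eqref{uniform}.

\begin{remark}
Unless $\bbQ$ is a single point, \eqref{condition} excludes atoms. One could then satisfy the letter of \eqref{AQ} by taking an element of $\Pi$ and overwriting its values on the sample. Theorem~\ref{thm:main} does not exploit this: $\pi_n$ is computed from the data, and \eqref{uniform} controls the error $\max_i \|p_i - \pi(Q_i)\|$ of CS itself.
\end{remark}

The proof in \cite{AQ} compares a particular piecewise constant extension with maps built from eigenfunctions. That form of the result also follows.

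\begin{corollary}
\label{cor:other}
With probability one, the following holds for every subsequence along which $\pi_n$ converges uniformly, with limit $\pi$.
\begin{enumerate}
\item[(a)] We have $\pi = (\sqrt{\lambda_1}\phi_1, \dots, \sqrt{\lambda_r}\phi_r, 0, \dots, 0)$, where the $(\lambda_k, \phi_k)$ are leading orthonormal eigenpairs of the integral operator on $L_2(\mu)$ with kernel $b$, and $r$ is the smaller of $d$ and the number of its positive eigenvalues.
\item[(b)] If $T_n : \bbQ \to \{Q_1, \dots, Q_n\}$ are Borel maps with $\int \delta(T_n(q), q) \d\mu(q) \to 0$, then $\pi_n \circ T_n \to \pi$ in $L_2(\mu)$ along that subsequence.
\end{enumerate}
Consequently, for such maps, $\inf_{\pi \in \Pi_c} \E_Q \|\pi_n(T_n(Q)) - \pi(Q)\|^2 \to 0$ along the whole sequence.
\end{corollary}

\subsection{Isomap}

The companion result of \cite{AQ} concerns the graph distances that Isomap passes to CS. Here $(\bbQ,\delta)$ need only be proper, meaning that closed balls are compact. Let $\delta_{\sf L}(q,q')$ be the infimum of the lengths of paths from $q$ to $q'$. Given $q_1, \dots, q_n \in \bbQ$, join any two that are within distance $h_n$ by an edge weighted by their distance, and let $D_n$ be the shortest-path distance in this graph.

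\begin{proposition}
\label{prp:isomap}
Let $\eps_n := \sup_{q} \min_{i \le n} \delta(q,q_i)$. If $h_n \to 0$ and $\eps_n/h_n \to 0$, then $D_n(q_i,q_j) \to \delta_{\sf L}(q_i,q_j)$ for all fixed $i$ and $j$.
\end{proposition}

This is \cite[Prop 2.10]{AQ} without its hypothesis that $\delta_{\sf L}/\delta$ extends to a continuous function equal to one on the diagonal. The upper bound is proved as in \cite{bernstein, AQ}, and the lower bound is the standard compactness argument for shortest paths \cite[Sec 2.5]{BBI}. We claim no new idea here. We record the statement because it makes \cite[Lem 5.1]{AQ}, which serves to verify that hypothesis, unnecessary for this purpose.

\section{Examples}
\label{sec:examples}

\paragraph{Other extensions}
The extension used in \cite{AQ} is $\pi_n \circ T_n$, where $T_n$ is a $W_4$-optimal map from $\mu$ to $\mu_n$. Corollary~\ref{cor:other} covers it, since $\int \delta(T_n(q),q) \d\mu(q) \le W_4(\mu,\mu_n)$ and $W_4$ metrizes weak convergence on a compact space. It also covers the nearest-neighbor map, since the sample is almost surely dense in the support of $\mu$.

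\paragraph{Divergences}
Theorem~\ref{thm:main} holds for any continuous symmetric dissimilarity $\delta$ on a compact metric space. Indeed, a modulus of continuity shared by the functions $\delta(\cdot,q')^2$ is inherited by $m_n$ and $b_n(\cdot,q')$, and it can replace the Lipschitz bounds in the proof. This covers the symmetrized Kullback--Leibler divergence on an exponential family whose parameter ranges over a compact subset of the interior of the natural parameter space.

\section{Discussion}
\label{sec:discussion}

Like \cite[Prop 2.8]{AQ}, Theorem~\ref{thm:main} states no rate of convergence. The perturbation approach does give bounds in terms of $W_4(\mu,\mu_n)$ and the spectral gaps, and in \cite{KST} it applies to noncompact spaces under a fourth moment condition. Our argument gives neither of these. It also uses exact distances: with estimated distances, spurious small positive eigenvalues can appear, and Step~3 below no longer applies.

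\section{Technical details}
\label{sec:proofs}

\paragraph{Proof of Lemma~\ref{lem:strain}}
Write the Gram matrix of $y_1, \dots, y_n$ as $G = \sum_{k \le d} s_k v_k v_k^\top$, with $s_k \ge 0$ and $v_1, \dots, v_d$ orthonormal. The numbers $w_j := \sum_{k \le d} \langle v_k, u_j\rangle^2$ lie in $[0,1]$ and sum to $d$. In the Frobenius norm,
\begin{align*}
\|B_n\|^2 - \|G - B_n\|^2
&= \sum_{k \le d} \big(2 s_k v_k^\top B_n v_k - s_k^2\big) \\
&\le \sum_{k \le d} \big((v_k^\top B_n v_k)^+\big)^2
\le \sum_{j \le n} w_j (\nu_j^+)^2
\le \sum_{k \le d} (\nu_k^+)^2,
\end{align*}
where the middle inequality is Jensen's, applied to $x \mapsto (x^+)^2$. Equality holds throughout for $s_k = \nu_k^+$ and $v_k = u_k$, which gives the Gram matrix of $p_1, \dots, p_n$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
Almost surely, every $Q_i$ lies in the support of $\mu$ and $\mu_n \to \mu$ weakly. (For the latter, apply the strong law to a countable dense set of continuous functions.) Fix such a realization. The rest of the proof is deterministic.

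Rescale so that $\delta \le 1$. Then $|b_n| \le 1$, and the functions $m_n$ and $b_n(\cdot,q')$ are 2-Lipschitz. The pointwise convergence $m_n \to m$ is therefore uniform, and so $b_n \to b$ uniformly.

For a function $K$ on $\bbQ \times \bbQ$, let $\|K\|_\mu$ and $\|K\|_{\mu_n}$ be its norms in $L_2(\mu \otimes \mu)$ and $L_2(\mu_n \otimes \mu_n)$. Since $\mu_n \otimes \mu_n \to \mu \otimes \mu$ weakly,
\begin{equation}
\label{limit}
\|K_n\|_{\mu_n} \to \|K\|_\mu \quad \text{whenever $K_n \to K$ uniformly and $K$ is continuous.}
\end{equation}
Write $G_\psi(q,q') := \langle \psi(q), \psi(q')\rangle$, so that $S(\psi) = \|G_\psi - b\|_\mu^2$.

\medskip\noindent
{\em Step 1: Extracting a limit.}
Let $\lambda_{n,k} := \nu_k^+/n = \int f_{n,k}^2 \d\mu_n$, which lies in $[0,1]$ because $|b_n| \le 1$. Starting from any subsequence, pass to a further one along which $\lambda_{n,k} \to \lambda_k$ for each $k \le d$. Let $r \in \{0, \dots, d\}$ be such that $\lambda_k > 0$ exactly when $k \le r$.

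When $\lambda_{n,k} > 0$, formula \eqref{gower} and the inequality $\sum_j |u_{j,k}| \le \sqrt n$ show that $f_{n,k}$ is bounded by $\lambda_{n,k}^{-1/2}$ and is $2\lambda_{n,k}^{-1/2}$-Lipschitz. By the Arzel\`a--Ascoli theorem, along a further subsequence,
\[
\tilde\pi_n := (f_{n,1}, \dots, f_{n,r}, 0, \dots, 0) \longrightarrow \pi = (f_1, \dots, f_r, 0, \dots, 0)
\]
uniformly, for some continuous map $\pi : \bbQ \to \bbR^d$.

\medskip\noindent
{\em Step 2: The limit minimizes $S$.}
The $k$th coordinate contributes the term $f_{n,k}(q) f_{n,k}(q')$ to $G_{\pi_n}$, and this term has $\|\cdot\|_{\mu_n}$-norm $\lambda_{n,k}$. For any continuous $\psi$, the triangle inequality and Lemma~\ref{lem:strain} thus give
\[
\|G_{\tilde\pi_n} - b_n\|_{\mu_n} - \sum_{r < k \le d} \lambda_{n,k}
\ \le\ \|G_{\pi_n} - b_n\|_{\mu_n}
\ \le\ \|G_\psi - b_n\|_{\mu_n}.
\]
Passing to the limit with \eqref{limit}, we get $S(\pi) \le S(\psi)$.

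This inequality extends to all $\psi \in L_2(\mu;\bbR^d)$, because continuous maps are dense in that space and $S$ is continuous on it by the Cauchy--Schwarz inequality. For any other Borel $\psi$ with $S(\psi) < \infty$, apply it to $\psi_M := \psi\, \bbI\{\|\psi\| \le M\}$ and let $M \to \infty$, using $|G_{\psi_M}| \le |G_\psi|$ and dominated convergence. Hence $\pi \in \Pi_c$.

\medskip\noindent
{\em Step 3: The discarded coordinates are zero.}
It remains to show that $\tilde\pi_n = \pi_n$, so assume that $r < d$. The last coordinate of $\pi$ is then zero. Replacing it with $\sqrt t\, g$, where $t > 0$ and $g$ is a bounded Borel function, changes $S$ by
\[
-2t \iint (b - G_\pi)(q,q')\, g(q) g(q') \d\mu(q) \d\mu(q') + t^2 \Big(\int g^2 \d\mu\Big)^2.
\]
By Step 2 this is nonnegative for all $t > 0$, so the double integral is at most zero.

Fix $n$ and $v \in \bbR^n$. Take $g = \sum_{i \le n} v_i \bbI_{U_i}/\mu(U_i)$, where $U_i$ is the ball of radius $\eta$ around $Q_i$. These balls have positive mass because each $Q_i$ is in the support of $\mu$. Since $b - G_\pi$ is continuous, letting $\eta \to 0$ gives
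\begin{equation}
\label{inertia}
\sum_{i,j} v_i v_j\, b(Q_i,Q_j) \le \Big\|\sum_i v_i\, \pi(Q_i)\Big\|^2.
\end{equation}

Suppose that $\nu_{r+1} > 0$. The equation $\sum_i v_i \pi(Q_i) = 0$ imposes only $r$ linear conditions, so it has a solution $v \ne 0$ in the span of $u_1, \dots, u_{r+1}$. These eigenvectors are orthogonal to the constant vector, which $B_n$ annihilates, and so $\sum_i v_i = 0$. For such a $v$ the centering terms in $b$ and in $b_n$ drop out, and the left side of \eqref{inertia} equals $v^\top B_n v > 0$. The right side is zero, a contradiction. Hence $\nu_{r+1} \le 0$, and $\pi_n = \tilde\pi_n$ by \eqref{gower}.

This proves the first assertion. It follows that no subsequence of $(\pi_n)$ stays at a positive distance from $\Pi_c$, which is \eqref{uniform}. \qed

\paragraph{Proof of Corollary~\ref{cor:other}}
(a) By \eqref{gower},
\[
\int b_n(q,\cdot) f_{n,k} \d\mu_n = \lambda_{n,k} f_{n,k}(q),
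\qquad \int f_{n,k} f_{n,l} \d\mu_n = \lambda_{n,k}\, \bbI\{k = l\}.
\]
Both identities pass to the limit. The nonzero coordinates $f_k$ of $\pi$ are therefore orthogonal eigenfunctions, with eigenvalues $\lambda_k = \int f_k^2 \d\mu$, and $S(\pi) = \|b\|_\mu^2 - \sum_{k \le d} \lambda_k^2$. Suppose that a unit eigenfunction $\phi$ orthogonal to them had an eigenvalue $\lambda > \lambda_d$. Replacing $f_d$ with $\sqrt\lambda\, \phi$ would lower $S$ by $\lambda^2 - \lambda_d^2 > 0$, which is impossible.

(b) We have
\[
\|\pi_n(T_n(q)) - \pi(q)\| \le \sup_{\bbQ} \|\pi_n - \pi\| + \|\pi(T_n(q)) - \pi(q)\|.
\]
The last term is bounded, and it tends to zero in $\mu$-probability because $\pi$ is uniformly continuous. It thus tends to zero in $L_2(\mu)$. The final claim follows because, by Theorem~\ref{thm:main}, every subsequence contains one to which (b) applies. \qed

\paragraph{Proof of Proposition~\ref{prp:isomap}}
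Assume that $q_i \ne q_j$ and write $D_n = D_n(q_i,q_j)$. Cut a path of finite length $a$ from $q_i$ to $q_j$ into $N = \lceil 2a/h_n \rceil$ arcs of equal length, and move each interior cut point to a nearest sample point. Once $4\eps_n \le h_n$, this gives a path in the graph, so that $D_n \le a + 2N\eps_n \to a$. Hence $\limsup D_n \le \delta_{\sf L}(q_i,q_j)$.

Conversely, suppose that $D_n \to \ell < \infty$ along a subsequence. For $t \in [0,1]$, let $\gamma_n(t)$ be the last vertex reached within length $tD_n$ on a shortest graph path from $q_i$ to $q_j$. Then
\[
\delta(\gamma_n(s), \gamma_n(t)) \le D_n |s-t| + h_n.
\]
For large $n$ in the subsequence, these maps take values in one compact ball, so by Tychonoff's theorem they have a cluster point for pointwise convergence. That cluster point is an $\ell$-Lipschitz path from $q_i$ to $q_j$, and so $\delta_{\sf L}(q_i,q_j) \le \ell$. \qed

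\end{document}
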